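\documentclass[11pt,reqno]{amsart}

\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\mean}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\de}{{\rm d}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\real}{\mathcal Re\,}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\begin{document}

\title[A local realization theorem for sign probabilities]{A local realization theorem for sign probabilities and its application to the converse of Sparre Andersen's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study which sequences $\prob(S_n<0)$, $n\geq1$, can be produced by a random walk with bounded increments. Consider any increment whose density is positive at zero and whose Laplace transform decays quadratically in a vertical strip containing both the origin and the real point where the transform attains its minimum $\rho$. We prove that every sequence within $c\rho^n n^{-m}$ of the sign probabilities of this walk is realized exactly, for all $n$, by a nearby increment with a bounded, continuous, singular law. Here $m$ is an absolute constant and $c$ is small. It follows that there are bounded asymmetric walks with $\prob(S_n>0)=\prob(S_n<0)=1/2$ for every $n$. It also follows that the law of the number of customers served in a busy period of any PH/PH/1 queue is shared by a continuum of queues with bounded service and inter-arrival times.
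\end{abstract}

\maketitle

\section{Introduction}

Let $S_n$ be a random walk with generic increment $X$, and let $N$ be the first time it becomes negative. The law of $N$ carries the same information as the numbers $\prob(S_n<0)$, $n\geq 1$, which we call the \emph{sign probabilities} of the walk. In a single server queue, $X=B-A$ is a service time minus an inter-arrival time, and $N$ counts the customers served in a busy period. B\u adil\u a \cite{Badila}, building on Hewitt's inversion formula \cite{Hewitt}, represented the transforms of $N$ and of the busy and idle periods as Cauchy integrals, with arbitrary correlation between $B$ and $A$.

The present paper is about the opposite direction: which sequences occur as sign probabilities, and what do they reveal about $X$? The simplest instance concerns the theorem of Sparre Andersen \cite{SA}, by which all continuous symmetric increments give the same law of $N$. Does this law characterize symmetry among continuous increments? With heavy tails it does not, because one can cut and paste characteristic functions (Remark \ref{remark heavy}). For bounded increments the transform is entire, which rules out such surgery. Moreover, as soon as a bounded law has an absolutely continuous component, the Edgeworth expansion does force symmetry (Remark \ref{remark singular}). It is therefore natural to expect a converse for all bounded increments. We show that there is none: \emph{there is a bounded, continuous, asymmetric $X$ such that $\prob(S_n>0)=1/2$ for every $n$.}

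This is a special case of a realization theorem. Let $X$ have a density which is positive at zero. Assume that $\mean e^{-\xi X}=O(|\xi|^{-2})$ in a vertical strip which contains the origin and the real point where this transform attains its minimum $\rho$. Gaussian walks and PH/PH/1 queues, with any drift, are of this kind. Theorem \ref{main} states that for an absolute constant $m$ and small $c>0$, \emph{every} sequence $(q_n)$ with
\[|q_n-\prob(S_n<0)|\leq c\,\rho^n n^{-m},\qquad n\geq 1,\]
is the sequence of sign probabilities of a bounded, continuous, singular increment. This increment can be taken close to $X$ and with any given number of the moments of $X$. So the sign probabilities of such an $X$ never determine it, even up to scale. Also, within a window of polynomial relative width, they are free parameters which can be moved independently of one another. If finitely many exceptional $n$ are allowed, then at zero drift no smallness is needed: any sequence having an expansion of Edgeworth type up to $o(n^{-m})$, with arbitrary coefficients, is realized (Theorem \ref{eventual}).

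In the literature on inverse problems of fluctuation theory, Chaumont and Doney \cite{CD} conjectured, and proved in many cases, that the \emph{joint} law of the ladder epoch and the ladder height determines a non-degenerate walk. Kwa\'snicki \cite{Kwasnicki} proved this in general. Our result shows that the height cannot be dropped, even if the increments are bounded and any finite number of their moments is known. Larsen \cite{Larsen} showed that most finitely supported centred walks on $\Z$ are determined, up to the obvious equivalence, by their return probabilities. Closest to our question is the problem of recovering a law from the sequence $\mean|S_n|$. For this problem Braverman, Mallows and Shepp \cite{BMS} gave uniqueness results and explicit coincidences, some of them between symmetric and asymmetric laws; see also Il'inskii and Chistyakov \cite{IC}. We know of no earlier result in which arbitrary perturbations of such an infinite sequence are realized exactly by bounded increments.

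The proof multiplies the density by periodic factors of rapidly increasing frequency, as in a Riesz product (Zygmund \cite{Zygmund}, Ch.~V). Each factor repairs the error left by the previous ones, in the spirit of Nash's iteration \cite{Nash}. A factor acts on $\prob(S_n<0)$ through the sawtooth correction known from Esseen's work \cite{Esseen} on lattice laws. Buhler, Graham and Hales \cite{BGH} used that correction to decide which of two dice wins after $n$ rolls. Here we need exact values for all $n$, and two further ingredients provide them. The first is a factor of polynomial complexity whose first $L$ sawtooth terms can be steered independently around zero. The second is a damping under which the side effects of a factor die out as fast as the control it gives.

The periodic factor is built in Section \ref{section finite}. Section \ref{section inverse} contains the realization theorem and its proof. The consequences for Sparre Andersen's theorem and for queues are drawn in Section \ref{section examples}.

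\section{On prescribing finitely many signs\label{section finite}}

We look for a walk whose sign is unbiased and which nevertheless carries a clock. A rare extra jump can then be made to affect the sign before a chosen time and not after it.

\subsection*{Preliminaries}

Let $Y+1$ be the number of tails before the first head in fair coin tossing. (This variable also appears among the examples in \cite{BMS}.) Let $Y_k$ be the sum of $k$ independent copies of $Y$. For $k\geq1$, the event $Y_k<0$ means that heads have the majority among the first $2k-1$ tosses. Together with the negative binomial formula, this gives
\begin{equation}\label{coin}
\prob(Y_k<0)=\frac12,\qquad \pi_k:=\prob(Y_k=0)=\frac12\binom{2k}{k}4^{-k}\geq\frac1{4\sqrt k},\qquad \prob(Y_k=-1)=\frac{2k}{2k-1}\,\pi_k .
\end{equation}

We will also use the sawtooth function
\begin{equation}\label{saw}
\mathrm{saw}(y):=\sum_{j\neq0}\frac{e^{2\pi ijy}}{\pi ij}=1-2(y-\lfloor y\rfloor),\qquad y\notin\Z .
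\end{equation}
The symmetric partial sums of the series are uniformly bounded, and $|\mathrm{saw}(y)-\sgn y|\leq 2|y|$.

\begin{Lemma}\label{factor}
There is an absolute constant $C$ with the following property. For every integer $L\geq5$ and every $v\in[-1,1]^L$ there is a non-negative function $\omega(y)=\sum_{j\in\Z}\omega_je^{2\pi ijy}$, depending affinely on $v$, such that
\[\omega_0=1,\qquad |\omega_1-1|\leq CL^{-11},\qquad \sum_j(1+|j|)^2|\omega_j|\leq CL^{39},\]
and
\begin{equation}\label{steer}
\Big|\sum_{j\neq0}\frac{\omega_j^{\,n}}{\pi ij}-L^{-9}v_n\Big|\leq CL^{-10},\qquad 1\leq n\leq L.
\end{equation}
\end{Lemma}

\begin{proof}
Set
\[u_0=3-L^{-3}v_1,\qquad u_k=\frac{2k}{2k-1}-\frac{L^{-3}v_{k+1}}{2(k+1)\pi_k}\quad(1\leq k<L),\qquad u_L=0.\]
By (\ref{coin}), $2(k+1)\pi_k\geq1$, so the terms containing $v$ have modulus at most $L^{-3}$. Consecutive values of $2k/(2k-1)$ differ by $2/(4k^2-1)>2L^{-3}$. Hence $u_0>u_1>\dots>u_L$.

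Define an integer-valued step $Z$ as follows. It takes the \emph{exceptional} values
\[4L,\qquad 1,\qquad -(2l+1)\quad(0\leq l<L),\]
with the respective probabilities
\[L^{-6},\qquad 2L^{-6},\qquad (u_l-u_{l+1})L^{-6}.\]
Denote by $\nu(z)$ the probability assigned here to the value $z$, and by $\bar\nu\leq7L^{-6}$ the total. With the remaining probability the step is \emph{ordinary} and is distributed as $4LY+2$. The law of $Z$ is affine in $v$.

The sum of $k$ ordinary steps is $V_k=4LY_k+2k$, and the term $2k$ is the clock. For $1\leq k\leq L$ this sum is positive if $Y_k\geq0$ and negative otherwise, so $\mean\sgn V_k=0$. For $1\leq k<L$ we find in the same way
\[\mean\sgn(V_k+4L)=2\pi_k\frac{2k}{2k-1},\qquad \mean\sgn(V_k+1)=0,\qquad \mean\sgn(V_k-2l-1)=-2\pi_k1_{\{l\geq k\}},\]
and none of these sums can vanish. Consequently
\[\sum_z\nu(z)\,\mean\sgn(V_k+z)=2\pi_kL^{-6}\Big(\frac{2k}{2k-1}-u_k\Big)=\frac{L^{-9}v_{k+1}}{k+1}.\]
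The two outer expressions also agree for $k=0$, where the sum equals $L^{-6}(3-u_0)$.

Let $U$ be independent of $Z$, with a fixed $C^\infty$ density supported in $[-\frac12,\frac12]$. Put $W=Z+U/L$, and let $W_n$ be the sum of $n\leq L$ independent copies of $W$. The terms $U/L$ add up to at most $1/2$ in modulus, so they cannot change the sign of a non-zero integer. Distinguishing between zero, one, and at least two exceptional steps, we obtain
\[\mean\sgn W_n=n(1-\bar\nu)^{n-1}\,\frac{L^{-9}v_n}{n}+O(n^2\bar\nu^2)=L^{-9}v_n+O(L^{-10}).\]

Finally, let $\omega$ be the density of $-L^{-12}W$ modulo $1$, so that $\omega_j=\mean\exp(2\pi ijL^{-12}W)$. Since $\mean|W|\leq CL$, the bound on $\omega_1-1$ holds. The smoothness of the density of $U$ gives $|\omega_j|\leq C(1+|j|L^{-13})^{-4}$, and this implies the bound on the weighted sum. By (\ref{saw}), the series in (\ref{steer}) equals $\mean\,\mathrm{saw}(L^{-12}W_n)$. It differs from $\mean\sgn W_n$ by at most $2L^{-12}\mean|W_n|\leq CL^{-10}$.
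\end{proof}

\section{The inverse problem for fluctuations\label{section inverse}}

Let $S_0=0$, let $S_n$ be the sum of $n$ independent copies of $X$, and put $N=\inf\{n\geq1:S_n<0\}$. For a second increment $X'$ we write $S_n'$. When $X=B-A$ comes from a queue, $P=B_1+\dots+B_N$ is the busy period and $I=-S_N$ is the idle period. When $B$ is the premium earned between two claims and $A$ is the claim size, $N$ is the number of claims up to ruin from zero capital. The link with the sign probabilities is the following classical identity (Feller \cite{Feller}, Ch.~XII.7).

\begin{Proposition}[Sparre Andersen]\label{prop SA} For $|z|<1$,
\[1-\sum_{n=1}^\infty z^n\,\prob(N=n)=\exp\Big\{-\sum_{n=1}^\infty\frac{z^n}{n}\,\prob(S_n<0)\Big\}.\]
\end{Proposition}

Write $h(\xi)=\mean e^{-\xi X}$. We call $X$ \emph{regular} if there is an open interval $\mathcal I$ containing $0$ such that:
\begin{enumerate}
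\item[(R1)] $h(\xi)$ converges absolutely for $\real\xi\in\mathcal I$, and $(1+|\xi|)^2h(\xi)$ is bounded in this strip;
\item[(R2)] $h'(\theta)=0$ for some $\theta\in\mathcal I$;
\item[(R3)] the density of $X$, which exists and is continuous by (R1), is positive at $0$.
\end{enumerate}
We then set $\rho=h(\theta)\in(0,1]$. A regular $X$ with mean zero has $\theta=0$ and $\rho=1$.

\begin{Theorem}[\textbf{Local realization}]\label{main}
Let $m=10^7$. Let $X$ be regular, let $\delta>0$, and let $\ell\geq2m+3$ be an integer. There are $c>0$ and a compact subset $\mathcal K$ of the support of $X$ with the following property. Whenever the real numbers $q_1,q_2,\dots$ and $\mu$ satisfy
\[|q_n-\prob(S_n<0)|\leq c\,\rho^nn^{-m}\quad(n\geq1),\qquad |\mu-\mean X^\ell|\leq c,\]
there is a random variable $X'$ with values in $\mathcal K$ and with a continuous singular law, such that
\[\prob(S_n'<0)=q_n\qquad\text{for every } n\geq1 .\]
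In addition, $\mean (X')^j=\mean X^j$ for $1\leq j<\ell$, $\mean(X')^\ell=\mu$, and $\sup_x|\prob(X'\leq x)-\prob(X\leq x)|\leq\delta$.
\end{Theorem}

\begin{Remark}\label{remark regular}
Non-degenerate Gaussian increments are regular. So is any $X$ with a compactly supported $C^2$ density which is positive at $0$, whatever the correlation in the pair $(B,A)$ behind it. If $B$ and $A$ are independent and have phase-type densities, then $B-A$ is regular. Indeed, $h$ is then a product of two strictly proper rational functions, it tends to $+\infty$ at both ends of its real interval of convergence, and both densities are positive on $(0,\infty)$. No attempt has been made to optimize $m$.
\end{Remark}

\subsection*{Removing the drift}

We may assume $\theta\geq0$, since otherwise we can replace $X$, $q_n$, $\mu$ by $-X$, $1-q_n$, $(-1)^\ell\mu$. From now on the constants $C$, and those implied by $O(\cdot)$, depend only on $X$, $\delta$ and $\ell$.

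Let $g_*(x)$ be $\rho^{-1}e^{-\theta x}$ times the density of $X$. It is a probability density with mean zero and some variance $\sigma^2>0$. For a probability density $g$, put
\[\Phi_n(g)=\int_{-\infty}^0e^{\theta x}g^{*n}(x)\,\de x .\]
If $\rho e^{\theta x}g(x)$ is again a probability density, the walk it generates has sign probabilities $\rho^n\Phi_n(g)$. Our targets for $\Phi_n$ are therefore the numbers $r_n=\rho^{-n}q_n$. Taking $c\leq1$, we have
\begin{equation}\label{target}
|r_n-\Phi_n(g_*)|\leq c\,n^{-m}\leq n^{-m},\qquad n\geq1.
\end{equation}

Let $\Psi$ be the set of functions $x^j$ and $x^je^{\theta x}$, $0\leq j\leq\ell$; the two lists coincide if $\theta=0$. For $\psi\in\Psi$ set $a_\psi=\int\psi g_*$, except that $a_\psi=\mu/\rho$ for $\psi=x^\ell e^{\theta x}$. A function $g$ is \emph{admissible} if it is continuous, non-negative, compactly supported, and
\[\int\psi g=a_\psi\qquad\text{for all }\psi\in\Psi.\]
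In that case $g$ is a probability density with the same moments as $g_*$ up to order $2m+2$. Also, $\rho e^{\theta x}g(x)$ is a probability density with the moments required in the theorem.

Fix an interval $J=[-a,a]$ on which $g_*$ is positive. The functions in $\Psi$ are linearly independent on $J$. So we can fix real $C^\infty$ functions $b_\psi$, supported in $J$, such that $\int\psi'b_\psi=1_{\{\psi'=\psi\}}$ for $\psi,\psi'\in\Psi$. They will serve to restore admissibility. Smoothness is measured by
\[\|g\|=\max_{\psi\in\Psi}\ \sup_{t\in\R}\ (1+|t|)^2\,|\widehat{\psi g}(t)|,\qquad\text{where }\ \widehat g(t)=\int e^{-itx}g(x)\,\de x .\]
By (R1) and Cauchy's estimates for the derivatives of $h$, we have $\|g_*\|<\infty$.

Let each of $g_1,g_2$ be either $g_*$ or an admissible function of finite norm. Fourier inversion gives
\begin{equation}\label{inversion}
\Phi_n(g_1)-\Phi_n(g_2)=\frac1{2\pi}\int_{-\infty}^\infty\frac{\widehat g_1(t)^n-\widehat g_2(t)^n}{\theta+it}\,\de t .
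\end{equation}
For $\theta>0$ this is Hewitt's formula for the function $e^{\theta x}1_{\{x<0\}}$, in an absolutely convergent case. For $\theta=0$, apply it to $e^{\epsilon x}1_{\{x<0\}}$ and let $\epsilon\downarrow0$; the numerator is integrable and is $O(t^2)$ at the origin for fixed $n$.

Since the moments up to order $2m+2$ are fixed, Taylor's formula provides $t_0\in(0,1]$, depending only on $X$, such that
\begin{equation}\label{taylor}
|\widehat g_1(t)|\leq e^{-\sigma^2t^2/4},\qquad |\widehat g_1(t)-\widehat g_2(t)|\leq Ct^{2m+2},\qquad |t|\leq t_0 .
\end{equation}
The low frequencies in (\ref{inversion}) are thus controlled by
\begin{equation}\label{low}
\int_{|t|\leq t_0}|\widehat g_1(t)^n-\widehat g_2(t)^n|\,\frac{\de t}{|t|}\leq Cn\int_0^{t_0}t^{2m+1}e^{-(n-1)\sigma^2t^2/4}\,\de t\leq Cn^{-m}.
\end{equation}

We also need a uniform lower bound of local limit type. The argument is the standard one (cf.\ Stone \cite{Stone}).

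\begin{Lemma}\label{local}
There are $R,\eta,\gamma>0$, not depending on $\mu$, such that every admissible $g$ with $\sup_{|t|\leq R}|\widehat g(t)-\widehat g_*(t)|\leq\eta$ has the following two properties:
\begin{enumerate}
\item[(i)] the distribution function of the density $\rho e^{\theta x}g(x)$ is uniformly within $\delta$ of that of $X$;
\item[(ii)] $\int_Jg^{*n}\geq\gamma n^{-1/2}$ for all $n\geq1$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Otherwise, take a counterexample $g_k$ for $R=k$ and $\eta=\gamma=1/k$. Then $g_k\to g_*$ weakly. The probability densities $\rho e^{\theta x}g_k(x)$ converge vaguely, hence weakly, to the law of $X$. This law is continuous, so (i) holds for large $k$. There are therefore $n_k\geq1$ with $n_k^{1/2}\int_Jg_k^{*n_k}\to0$. Since $\int_Jg_*^{*n}>0$ for each fixed $n$, we must have $n_k\to\infty$.

Let $\varphi(x)=(1-x^2/a^2)(\sin(bx)/(bx))^4$, with $b$ so large that $\int\varphi>0$. This function is even and integrable, $\varphi\leq1_J$, and $\widehat\varphi$ is supported in $[-4b,4b]$. Hence
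\[n_k^{1/2}\int_Jg_k^{*n_k}\geq\frac{n_k^{1/2}}{2\pi}\int_{-4b}^{4b}\widehat\varphi(t)\,\widehat g_k(t)^{n_k}\,\de t.\]
On $t_0\leq|t|\leq4b$ the functions $|\widehat g_k|$ are eventually bounded by a constant smaller than $1$, so this range is negligible. On $|t|\leq t_0$ we have $\widehat g_k(t)=1-\sigma^2t^2/2+O(|t|^3)$, uniformly in $k$. Substitute $t=sn_k^{-1/2}$ and use (\ref{taylor}) for domination. The right-hand side then converges to $(2\pi\sigma^2)^{-1/2}\int\varphi>0$, a contradiction.
\end{proof}

\subsection*{The correction step}

For an integer $K$, put $\lambda_K=10^4K^{-1}\log K$. We say that an admissible $g$ has \emph{level} $K$ if:
\begin{enumerate}
\item[(a)] $\|g\|\leq K^{100}$;
\item[(b)] $g\geq K^{-2}$ on $J$;
\item[(c)] $|\widehat g(t)|\leq1-\lambda_K$ for $|t|\geq t_0$;
\item[(d)] $|\widehat g(t)-\widehat g_*(t)|\leq\eta-1/K$ for $|t|\leq R$.
\end{enumerate}

\begin{Proposition}\label{step}
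There is $K_*$, depending only on $X$, $\delta$ and $\ell$, with the following property. Let $K\geq K_*$, $L=K^{100}$ and $T=L^{15}$. Assume that (\ref{target}) holds, that $g$ has level $K$, and that $|\Phi_n(g)-r_n|\leq K^{-m}$ for $n\leq K$. Then there is $G$ of level $L$, with the same support as $g$, such that
\[\Phi_n(G)=r_n\qquad\text{for all } n\leq L,\]
and
\begin{equation}\label{close}
\sup_{|t|\leq\pi T}|\widehat G(t)-\widehat g(t)|\leq L^{-28},\qquad |\widehat G(2\pi T)-1|\leq L^{-1/2}.
\end{equation}
\end{Proposition}

\begin{proof}
All inequalities below are for sufficiently large $K$. Set
\[p=2\lambda_L,\qquad \varepsilon=L^{-29},\]
so that $4p\leq\lambda_K$ and $\|g\|T^{-2}\leq\varepsilon$. For $n\leq L$ we have $(1-p)^n\geq e^{-2pn}\geq L^{-40000}$, whereas $K^{-m}=L^{-100000}$. In particular,
\begin{equation}\label{room}
K^{-m}\leq L^{-30}(1-p)^n,\qquad n\leq L.
\end{equation}

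\emph{Step 1: a family of densities of level $L$.} For $v\in[-1,1]^L$, take $\omega$ from Lemma \ref{factor} and damp it by putting $w=p+(1-p)\omega$. The Fourier coefficients of $w$ are $w_0=1$ and $w_j=(1-p)\omega_j$ for $j\neq0$, where $|\omega_j|\leq1$. Define
\[G_v(x)=g(x)w(Tx)-\sum_{\psi\in\Psi}d_\psi b_\psi(x),\]
where
\[d_\psi=\int\psi(x)g(x)[w(Tx)-1]\,\de x=\sum_{j\neq0}w_j\,\widehat{\psi g}(-2\pi jT).\]
Then $|d_\psi|\leq\varepsilon$ and $\int\psi G_v=a_\psi$. On $J$ we have $G_v\geq pK^{-2}-C\varepsilon\geq L^{-2}$. Outside $J$, the function $G_v$ is $g$ times a positive factor. Thus $G_v$ is admissible, has the same support as $g$, and satisfies (b) at level $L$.

The transform of $\psi(x)g(x)w(Tx)$ is $\sum_jw_j\widehat{\psi g}(t-2\pi jT)$. Using $1+|t|\leq(1+|t-2\pi jT|)(1+2\pi|j|T)$, we get
\begin{equation}\label{newnorm}
\|G_v\|\leq C\|g\|\,T^2L^{39}+C\varepsilon\leq CL^{70},
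\end{equation}
which gives (a). Now take $\psi=1$ and $t=2\pi jT+s$ with $|s|\leq\pi T$. The terms of the series other than the $j$-th add up to $O(\|g\|T^{-2})$. Hence
\begin{equation}\label{cell}
|\widehat G_v(2\pi jT+s)-w_j\,\widehat g(s)|\leq C\varepsilon,\qquad j\in\Z,\quad |s|\leq\pi T.
\end{equation}
The cases $j=0$ and $j=1$ give (d) and (\ref{close}). We have $|w_j|\leq1-p$ for $j\neq0$, and $|\widehat g(s)|\leq1-p$ for $|s|\geq t_0$. So (\ref{cell}) also gives
\begin{equation}\label{gap}
|\widehat G_v(t)|\leq1-p+C\varepsilon\leq1-\lambda_L,\qquad |t|\geq t_0,
\end{equation}
which is (c). Every $G_v$ therefore has level $L$, and it remains to choose $v$.

\emph{Step 2: the effect on $\Phi_n$.} We claim that, uniformly in $v$ and $n\leq L$,
\begin{equation}\label{effect}
\Phi_n(G_v)-\Phi_n(g)=(1-p)^n\Big\{\frac{g^{*n}(0)}{2T}\sum_{j\neq0}\frac{\omega_j^{\,n}}{\pi ij}+O(L^{-27})\Big\}.
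\end{equation}
It is essential that the error carries the same damping factor as the main term. We apply (\ref{inversion}) to $G_v$ and $g$, and use $|\theta+it|\geq|t|$.

Consider first $|t|\leq t_0$. If $n>K$, this range contributes $O(L^{-30}(1-p)^n)$, by (\ref{low}) and (\ref{room}). If $n\leq K$, then $(1-p)^n\geq1/2$. By (\ref{taylor}) and (\ref{cell}), $|\widehat G_v(t)-\widehat g(t)|\leq C\min(\varepsilon,t^2)$, so the contribution is $O(n\varepsilon\log L)$. Both bounds fit into the error in (\ref{effect}).

For $|t|>t_0$, both $|\widehat g|$ and $|\widehat G_v|$ are at most $1-p+C\varepsilon$. Since $n\varepsilon\leq1$,
\begin{equation}\label{damp}
(1-p+C\varepsilon)^{n-1}=O((1-p)^n).
\end{equation}
We can therefore discard $\widehat g(t)^n$ on $|t|>\pi T$, at a cost $O((1-p)^n\|g\|T^{-2})$. We can also discard $\widehat G_v(t)^n$ outside the cells $|t-2\pi jT|\leq\pi T$, $|j|\leq T^3$, at a cost $O((1-p)^n\|G_v\|T^{-8})$. By (\ref{newnorm}), both costs are $O((1-p)^n\varepsilon)$.

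On these cells, still for $|t|>t_0$, replace $\widehat G_v(2\pi jT+s)^n$ by $w_j^n\,\widehat g(s)^n$. By (\ref{cell}), (\ref{gap}) and (\ref{damp}), the pointwise error is $O(n\varepsilon(1-p)^n)$. Integration against $\de t/|t|$ adds a factor $O(\log L)$, so this error also fits into (\ref{effect}). The term $j=0$ now cancels what remains of $\widehat g(t)^n$, and we are left with
\[(1-p)^n\sum_{0<|j|\leq T^3}\frac{\omega_j^{\,n}}{2\pi}\int_{-\pi T}^{\pi T}\frac{\widehat g(s)^n\,\de s}{\theta+i(2\pi jT+s)} .\]
We simplify the sum in three moves, using $|\widehat g(s)|^n\leq\|g\|(1+|s|)^{-2}$.

First, replace the denominator by $2\pi ijT$. The reciprocal changes by at most $(\theta+|s|)/(jT)^2$, so the sum changes by $O(\varepsilon\log L)$. Second, extend the integral to the whole line. This costs $O(\|g\|T^{-2}/|j|)$ for each $j$, and again $O(\varepsilon\log L)$ in total. As $\int\widehat g(s)^n\de s=2\pi g^{*n}(0)$, the sum has become
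\[\frac{g^{*n}(0)}{2T}\sum_{0<|j|\leq T^3}\frac{\omega_j^{\,n}}{\pi ij}.\]
Third, extend the sum to all $j\neq0$. This costs less than $\varepsilon$, because $g^{*n}(0)\leq\|g\|\leq L$ and $\sum_{|j|>T^3}|\omega_j|/|j|\leq CL^{39}T^{-9}$. The claim (\ref{effect}) follows.

Put
\[\Gamma_n=(1-p)^n\,\frac{g^{*n}(0)}{2T}\,L^{-9}.\]
By (b) and Lemma \ref{local}(ii), $g(0)\geq K^{-2}$ and $g^{*n}(0)\geq K^{-2}\int_Jg^{*(n-1)}\geq\gamma K^{-2}L^{-1/2}$ for $2\leq n\leq L$. In either case $g^{*n}(0)\geq2/L$. Combining this with (\ref{effect}) and (\ref{steer}), we obtain
\begin{equation}\label{control}
\Gamma_n\geq L^{-25}(1-p)^n,\qquad \Phi_n(G_v)-\Phi_n(g)=\Gamma_n\,[v_n+O(L^{-1})],\qquad n\leq L.
\end{equation}

\emph{Step 3: the size of the defect.} Next we show that
\begin{equation}\label{defect}
|\Phi_n(g)-r_n|\leq CL^{-30}(1-p)^n,\qquad n\leq L.
\end{equation}
For $n\leq K$ this follows from the hypothesis and (\ref{room}). For $n>K$, apply (\ref{inversion}) to $g$ and $g_*$. The range $|t|\leq t_0$ is covered by (\ref{low}). On $|t|>t_0$ we have $\sup|\widehat g_*|<1$, so the contribution of $\widehat g_*(t)^n$ decays geometrically in $n$. That of $\widehat g(t)^n$ is bounded by means of (a) and (c). Together with (\ref{target}), this yields
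\[|\Phi_n(g)-r_n|\leq Cn^{-m}+CLe^{-\lambda_Kn}.\]
The first term is handled by (\ref{room}). For the second, $n>K$ and $4p\leq\lambda_K$ give
\[e^{-\lambda_Kn}\leq e^{-\lambda_KK/2}\,e^{-2pn}\leq L^{-50}(1-p)^n .\]
This proves (\ref{defect}).

\emph{Step 4: the choice of $v$.} Consider the map $F:[-1,1]^L\to\R^L$ given by
\[F(v)_n=v_n-\frac{\Phi_n(G_v)-r_n}{\Gamma_n}.\]
It is continuous, since $G_v$ is affine in $v$. By (\ref{control}) and (\ref{defect}), every coordinate of $F(v)$ is $O(L^{-1})$, so $F$ maps the cube into itself. By Brouwer's theorem it has a fixed point $v$, and $G=G_v$ has all the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We first produce a starting density. Let $\chi$ be a compactly supported $C^\infty$ function with $0\leq\chi\leq1$ and $\chi=1$ on $[-1,1]$. For $\Lambda\geq1$ put
\[g_0(x)=\chi(x/\Lambda)g_*(x)+\sum_{\psi\in\Psi}\Big(a_\psi-\int\psi(y)\chi(y/\Lambda)g_*(y)\,\de y\Big)b_\psi(x).\]
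As $\Lambda\to\infty$ and $c\to0$, the coefficients in brackets tend to zero, uniformly over the allowed values of $\mu$. Hence $g_0$ is eventually admissible, and $g_0\to g_*$ both in $L^1$ and uniformly on $J$. Multiplication by $\chi(x/\Lambda)$ increases $\|\cdot\|$ at most by the factor $\int(1+|s|)^2|\widehat\chi(s)|\,\de s$, so $\|g_0\|$ stays bounded.

Since also $\sup_{|t|\geq t_0}|\widehat g_*(t)|<1$, we can fix $K_0\geq K_*$ such that $g_0$ has level $K_0$ for all large $\Lambda$ and small $c$. By (\ref{target}),
\[|\Phi_n(g_0)-r_n|\leq n\int|g_0-g_*|+c .\]
Now fix $\Lambda$ large and $c$ small, so that in addition the right-hand side is at most $K_0^{-m}$ for $n\leq K_0$. The support $\mathcal K$ of $g_0$ is that of $\chi(x/\Lambda)g_*(x)$, and does not depend on $(q_n)$ or $\mu$.

Set $K_k=K_{k-1}^{100}$ and $T_k=K_k^{15}$ for $k\geq1$. Repeated use of Proposition \ref{step} gives densities $g_k$ of level $K_k$, supported on $\mathcal K$, with $\Phi_n(g_k)=r_n$ for $n\leq K_k$. By (\ref{close}) their transforms converge locally uniformly. So $g_k$ converges weakly to a probability measure $Q$ on $\mathcal K$, and
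\begin{equation}\label{limit}
|\widehat Q(t)-\widehat g_{k-1}(t)|\leq2K_k^{-28},\qquad |t|\leq\pi T_k .
\end{equation}
Since $\|g_{k-1}\|\leq K_k$, it follows that
\[\frac1{2T_k}\int_{-T_k}^{T_k}|\widehat Q(t)|\,\de t\leq2K_k^{-28}+\frac{K_k}{T_k}\longrightarrow0 .\]
The mass $Q(\{x\})$ is the limit of the corresponding averages of $e^{itx}\widehat Q(t)$, so $Q$ has no atoms. Also, $\widehat Q(2\pi T_k)\to1$, by (\ref{close}) and by (\ref{limit}) with $k+1$ in place of $k$. By the Riemann--Lebesgue lemma, $Q$ has no absolutely continuous component.

Let $X'$ have the law $\rho e^{\theta x}Q(\de x)$. The constraints $\int\psi g_k=a_\psi$ pass to the limit, so this is a probability measure with the required moments. It is continuous and singular, and it inherits the bound in Lemma \ref{local}(i). Finally, $Q^{*n}$ has no atom at $0$, and therefore
\[\prob(S_n'<0)=\rho^n\int_{(-\infty,0)}e^{\theta x}Q^{*n}(\de x)=\rho^n\lim_{k\to\infty}\Phi_n(g_k)=q_n\]
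for every $n\geq1$.
\end{proof}

\section{Examples\label{section examples}}

We now apply Theorem \ref{main} to particular walks and particular sequences.

\vspace{.2cm}
\textbf{Example 1} (Sparre Andersen's law without symmetry) Let $X$ be regular and symmetric. Take $q_n=1/2$ for all $n$, an odd $\ell$, and $\mu=c$. The resulting $X'$ is bounded and continuous. It has mean zero and a non-zero odd moment, so it is not symmetric about any point. Nevertheless,
\[\prob(S_n'>0)=\prob(S_n'<0)=\frac12,\qquad \prob(S_1'>0,\dots,S_n'>0)=\binom{2n}{n}4^{-n},\qquad n\geq1,\]
the last identity by Proposition \ref{prop SA}. The number of positive partial sums then obeys the discrete arcsine law exactly, for every $n$ (\cite{Feller}, Ch.~XII.8). A bounded symmetric variable plus an independent centred Gaussian is regular. Hence every symmetric law is a weak limit of such asymmetric examples.

\vspace{.2cm}
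\textbf{Example 2} (Arbitrary patterns) With $X$ as in Example 1, take $q_n=1/2-c\,e_nn^{-m}$, for any sequence $e_n\in\{-1,0,1\}$. This gives a game with bounded payoff in which the player, after $n$ rounds, is ahead with probability above, equal to, or below $1/2$, according to any pattern fixed in advance. For instance, the probability can exceed $1/2$ when $n$ is prime and equal $1/2$ for all other $n$.

\vspace{.2cm}
\textbf{Example 3} (Queues with the same busy periods) Consider a queue for which $X=B-A$ is regular, such as any PH/PH/1 queue (Remark \ref{remark regular}). Take $q_n=\prob(S_n<0)$ and let $\mu$ vary. We obtain a continuum of increments $X_\mu'$ with values in one compact set $\mathcal K$. They have equal second moments and different $\ell$-th moments, so no two are related by a change of time unit.

Choose a constant $\beta>\max\mathcal K$, and consider the GI/D/1 queues with service time $\beta$ and inter-arrival time $\beta-X_\mu'$. By Proposition \ref{prop SA}, the law of $N$ in each of them is that of the original queue. Since $P=\beta N$, these GI/D/1 queues also share the joint law of $(N,P)$, and they have the same load. On the other hand, their laws of $(N,I)$ are pairwise different, by Kwa\'snicki's theorem \cite{Kwasnicki}. In particular, the M/M/1 formula for load $\alpha<1$,
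\[\prob(N=n)=\frac1n\binom{2n-2}{n-1}\frac{\alpha^{n-1}}{(1+\alpha)^{2n-1}},\qquad n\geq1,\]
holds exactly for a continuum of queues with constant service and bounded inter-arrival times.

\vspace{.2cm}
To go further we recall the Edgeworth expansion (Petrov \cite{Petrov}, Ch.~VI; \cite{Feller}, Ch.~XVI.4). Let $X$ be bounded, with mean $0$, variance $1$, cumulants $\kappa_j$, and a non-zero absolutely continuous component. Then, for every integer $s\geq1$,
\begin{equation}\label{edgeworth}
\prob(S_n<0)=\frac12+\sum_{k=0}^{s-1}E_k\,n^{-k-1/2}+o(n^{-s}).
\end{equation}
Here $E_k$ is a non-zero multiple of $\kappa_{2k+3}$ plus a polynomial in $\kappa_3,\dots,\kappa_{2k+2}$, and each monomial of this polynomial contains a cumulant of odd order.

\begin{Remark}\label{remark singular}
The law in Example 1 has to be singular. Suppose that $X$ is bounded, has an absolutely continuous component, and satisfies $\prob(S_n<0)=1/2$ for all $n$. Its mean is zero by the law of large numbers. By (\ref{edgeworth}) and induction, all its odd cumulants vanish, so $X$ is symmetric.
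\end{Remark}

\begin{Remark}\label{remark heavy}
The difficulty in Example 1 lies in the boundedness. If heavy tails are allowed, a rearrangement of the characteristic function, in the spirit of \cite{BMS}, is enough. The density with characteristic function $(1-|t|)_+^2$ is $2(x-\sin x)/(\pi x^3)$, which is at least a constant times $(1+x^2)^{-1}$. Let $b\not\equiv0$ be real, odd, smooth and supported in $1<|t|<2$. For small $\epsilon>0$,
\[\phi(t)=(1-|t|)_+^2+i\epsilon\,[b(t)-b(t/2)]\]
is then the characteristic function of an asymmetric density. The two bumps cancel in $\int_0^\infty \mathrm{Im}\,\phi(t)^n\,\de t/t$, so $\prob(S_n<0)=1/2$ for all $n$.
\end{Remark}

The last result removes the smallness assumption at zero drift, at the price of finitely many exceptional $n$. It is a converse to (\ref{edgeworth}) in which both the coefficients and the remainder are arbitrary.

\begin{Theorem}\label{eventual}
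Let $m=10^7$, let $\gamma_0,\dots,\gamma_{m-1}$ be any real numbers, and let $(q_n)$ be any real sequence such that
\[q_n=\frac12+\sum_{k=0}^{m-1}\gamma_k\,n^{-k-1/2}+o(n^{-m}).\]
Then there is a bounded increment $X'$ with a continuous law such that $\prob(S_n'<0)=q_n$ for all sufficiently large $n$.
\end{Theorem}

\begin{proof}
We choose moments $\mu_0,\dots,\mu_{2m+2}$ one at a time, starting with $\mu_0=1$, $\mu_1=0$, $\mu_2=1$. For $k=0,\dots,m-1$, first choose $\mu_{2k+3}$ so that the corresponding cumulants give $E_k=\gamma_k$. Then choose $\mu_{2k+4}$ so large that the matrix $(\mu_{i+j})_{0\leq i,j\leq k+2}$ is positive definite.

Let $\mathcal C\subset\R^{2m+3}$ be the convex cone of moment vectors of non-negative, compactly supported $C^\infty$ functions. A non-zero linear functional which is non-negative on $\mathcal C$ corresponds to a non-negative polynomial of degree at most $2m+2$. Such a polynomial is a sum of squares, so the functional is strictly positive at $(\mu_j)$. By the separation theorem, $(\mu_j)$ is an interior point of $\mathcal C$. It therefore stays in $\mathcal C$ after we subtract the moments of a small smooth bump which is positive at $0$. Adding the bump back, we obtain a compactly supported $C^\infty$ density with moments $\mu_j$ which is positive at $0$.

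An increment $X$ with this density is regular and has $\rho=1$. By (\ref{edgeworth}), $q_n-\prob(S_n<0)=o(n^{-m})$. Let $c$ be given by Theorem \ref{main} for this $X$, with $\delta=1$ and $\ell=2m+3$. The inequality $|q_n-\prob(S_n<0)|\leq cn^{-m}$ fails for finitely many $n$ only. Replace $q_n$ by $\prob(S_n<0)$ for these $n$, and apply Theorem \ref{main} with $\mu=\mean X^\ell$.
\end{proof}

\vspace{.2cm}
\textbf{Concluding remarks}
A window of polynomial width is the most that Theorem \ref{main} can offer at zero drift. For a bounded, centred, continuous increment, $\sqrt n\,[\prob(S_n<0)-1/2]$ converges (Esseen \cite{Esseen}), so the theorem is false for $m\leq1/2$. We do not know the best exponent.

The construction is local: $X'$ is close to $X$. Thus Theorem \ref{main} excludes exact identification of a regular increment from the law of $N$, but it does not say that $N$ carries no approximate information about $X$. The construction also uses infinitely many scales. It leaves open whether an increment with finitely many real values, satisfying $\prob(S_n>0)=\prob(S_n<0)$ for all $n$, must be symmetric.

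\end{document}
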